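# From Update Rank to Weight Rank: The Implicit Regularizer of Muon and NuMuon

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compression of a trained model is limited by the spectra of its weights. Dolatabadi et al. observed that Muon produces weights of low stable rank although its updates have full rank. They also found that NuMuon, which keeps the top $k$ of the $q$ singular directions of each update, produces far more compressible weights. We show that gradient noise gives a mechanism for both effects. With weight decay and a small stepsize, these optimizers descend the loss plus a convex penalty, and we determine this penalty. For isotropic Gaussian noise it is, up to constants that depend only on the aspect ratio, a Huber function of the singular values with knee $k/q$. It is a ridge penalty for Muon and acts like the nuclear norm when $k\ll q$, even if NuMuon's nuclear-norm constraint is inactive on the weights. For general symmetric noise we bound the penalty below in terms of the nuclear norm. We deduce the exact order of the worst-case compression error. We also show that low-rank matrix sensing with NuMuon takes $\Theta(kq)$ samples, against $\Theta(q^2)$ with Muon.

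## 1 Introduction

Large language models are often compressed by replacing each weight matrix with a low-rank approximation. How much is lost depends on the singular values left by training, and therefore on the optimizer.

Dolatabadi et al. [1] studied this dependence for Muon [2]. They found that Muon's weights have low stable rank but tolerate only moderate truncation. Their variant NuMuon adds a nuclear-norm budget to Muon's linear minimization oracle (LMO), and its weights tolerate much stronger truncation. Their theory shows that the iterates approach the feasible set of the LMO. It leaves open which points of that set are selected. A sum of low-rank updates can have full rank, and the most natural equilibria of noiseless Muon have a flat spectrum.

In this paper we identify the selection rule. Averaging the LMO over the noise in the momentum turns its constraint into a convex penalty $R$ on $X=\lambda W$, where $\lambda$ is the weight decay. Our main theorem states that, for isotropic Gaussian noise of spectral norm about $\theta$,
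$$
R(X)\;\asymp\;\theta\sum_i\min\Big\{\sigma_i(X),\ \frac qk\,\sigma_i(X)^2\Big\}
$$
on the whole feasible set. Lowering the update rank leaves the cost of large singular values unchanged in order. It multiplies the cost of small ones by $q/k$, and these are the ones that compression discards.

Our contributions are the following:

- We prove this law in every dimension and for every $k$, and compute the exact limit of $R$ when $k\ll q$ (Theorems 1 and 2).
- We prove nuclear-norm lower bounds on $R$ for arbitrary symmetric noise, and for Gaussian noise with arbitrary input covariance (Theorem 3).
- We show that $R$ governs training with momentum on every $C^1$ loss, convex or not (Theorem 4).
- We obtain matching upper and lower bounds for compression error and for sample complexity (Theorems 5 and 6).

## 2 Background

**Notation.** Matrices are $p\times q$ with $p\ge q\ge2$, after transposing if necessary. Put $\alpha=p/q$. For an update rank $1\le k\le q$, put $\kappa=k/q$. Constants $c,C>0$ depend only on $\alpha$. Singular values are listed in decreasing order, with $\sigma_i=0$ for $i>q$. We write $[W]_r$ for a best rank-$r$ approximation, $\mathrm{sr}(W)=\|W\|_F^2/\|W\|_2^2$ for the stable rank, and $\Xi$ for a matrix with independent $N(0,1)$ entries.

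**Linear Minimization Oracles.** NuMuon's feasible set is
$$
\mathcal W=\{X:\|X\|_2\le1,\ \|X\|_*\le k\}.
$$
Its support function is the Ky Fan norm $\|M\|_{(k)}=\sum_{i\le k}\sigma_i(M)$. The maximum of $\langle M,\cdot\rangle$ on $\mathcal W$ is attained at $P(M)=\sum_{i\le k}u_iv_i^\top$, where $(u_i,v_i)$ are the leading singular pairs of $M$ [1]. For almost every $M$, this maximizer is unique and equals the gradient of the norm.

**Muon and NuMuon.** With momentum $\beta\in[0,1)$, weight decay $\lambda>0$ and stepsize $\gamma\le1/\lambda$, NuMuon starts from a fixed $W_0$ and $M_{-1}=0$ and iterates
$$
M_t=\beta M_{t-1}+(1-\beta)\big(\nabla f(W_t)+N_t\big),\qquad W_{t+1}=(1-\gamma\lambda)W_t-\gamma P(M_t).\tag{1}
$$
Here $N_t$ is the gradient noise. Muon is the case $k=q$. As in [1], we treat a single weight matrix. The iterates stay in the compact set $\mathcal C=\operatorname{conv}(\{W_0\}\cup\lambda^{-1}\mathcal W)$.

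## 3 Our Results

### 3.1 Motivation

Without noise, (1) is a Frank–Wolfe method for minimizing $f$ over $\lambda^{-1}\mathcal W$ [3, 4]. Consider a KKT point for Muon. If the gradient there has full rank, then $\lambda W=-P(\nabla f(W))$, whose stable rank is the largest possible. If the gradient vanishes, the KKT conditions say only that $W$ is feasible. Neither case predicts the spectra reported in [1].

Now add noise. If the weights are held fixed, the law of $M_t$ converges to that of $\nabla f(W)+Z$, where
$$
Z=(1-\beta)\sum_{j\ge0}\beta^jN^{(j)}\tag{2}
$$
and the $N^{(j)}$ are independent copies of the noise. We assume throughout that the noise has an even density and a finite mean. Define
$$
K(G)=\mathbb E\|G+Z\|_{(k)}-\mathbb E\|Z\|_{(k)},\qquad R(X)=\sup_G\big\{\langle G,X\rangle-K(G)\big\}.\tag{3}
$$
The mean update direction is $\mathbb EP(G+Z)=\nabla K(G)$. It balances weight decay when $\lambda W=-\nabla K(\nabla f(W))$. Since $K$ is even, this is equivalent to
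$$
-\nabla f(W)\in\partial R(\lambda W).\tag{4}
$$
We call the solutions of (4) *equilibria*. They are the critical points of
$$
F(W)=f(W)+\lambda^{-1}R(\lambda W).
$$
This duality is classical (see Section 4). The difficulty lies in determining $R$.

### 3.2 The Implicit Regularizer

Define the spectral Huber function
$$
H(X)=\sum_ih(\sigma_i(X)),\qquad h(s)=\begin{cases}s^2/(2\kappa),&s\le\kappa,\\ s-\kappa/2,&s>\kappa.\end{cases}
$$
It satisfies $\frac12\min\{s,s^2/\kappa\}\le h(s)\le\min\{s,s^2/(2\kappa)\}$.

We call the noise *isotropic of level $\theta$* if $Z=\theta\,\Xi/\sqrt q$. Gradient noise with independent $N(0,\nu^2)$ entries has level $\theta=\nu\sqrt{q(1-\beta)/(1+\beta)}$.

> **Theorem 1 (Spectral Huber Law).** For isotropic noise of level $\theta$, every $1\le k\le q$ and every $X\in\mathcal W$,
> $$\frac{\theta}{68\sqrt\alpha}\,H(X)\;\le\;R(X)\;\le\;512\sqrt\alpha\,\theta\,H(X).$$

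*Proof sketch.* For the lower bound we integrate by parts along rotations. This shows that every singular pair of $G+Z$ is nearly uncorrelated with $G$ when $\|G\|_2\le c\theta$, whatever the rank of $G$. No spectral gap is needed. For the upper bound we modify $P(Z)$ so that its mean becomes $X$. Large singular values of $X$ are inserted directly, and small ones are produced by a slight rotation. See Appendix A.1. ∎

For Muon, $H(X)=\frac12\|X\|_F^2$ on $\mathcal W$. At the other extreme, the penalty has an exact limit.

> **Theorem 2 (Nuclear-Norm Limit).** Let $p=q\to\infty$, with isotropic noise of fixed level $\theta$. Let $X$ have fixed nonzero singular values $s_1,\dots,s_r\in(0,1)$, and let $r\le k=o(q)$. Then
> $$R(X)\to2\theta\sum_{i\le r}\big(1-\sqrt{1-s_i}\big)=\theta\|X\|_*+O\big(\theta\|X\|_F^2\big).$$

*Proof sketch.* A singular value of $G$ below $\theta$ creates no outlier in $G+Z$. In the limit, $K$ therefore vanishes on the rank-$r$ matrices of a spectral-norm ball, and its conjugate acquires a kink. See Appendix A.2. ∎

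The limit does not depend on $k$. In particular, the nuclear-norm term persists as $k\to\infty$, when $X$ uses a vanishing share of the budget.

Gradient noise is usually anisotropic. The next theorem covers this case.

> **Theorem 3 (General Noise).**
>
> (a) Let $Z$ have any even density and a finite mean. For an integer $0\le m<k$, put $\chi_m=\mathbb E\sum_{i\le k-m}\big(\sigma_i(Z)-\sigma_{k+1}(Z)\big)^{-1}$. Then
> $$R(X)\ge\frac{(\|X\|_*-6m)_+^2}{18\chi_m}.$$
>
> (b) Let $Z=\Xi B^{1/2}$ or $Z=B^{1/2}\Xi$, where $B\succ0$ has eigenvalues $b_1\ge b_2\ge\cdots$. If $k\le q/2$, then
> $$R(X)\ge c\sqrt{qb_k}\;\|X\|_*^2/k.$$

*Proof sketch.* For (a), a near-maximizer of the LMO is close to $P(Z)$ in nuclear norm. For (b), adding $G$ raises the expected Ky Fan norm by no more than adding $CG^\top G/q$ to $B$ does. See Appendix A.3. ∎

For example, if $k<q$ and $\sigma_i(Z)\propto i^{-a}$ with $a>0$, the sum defining $\chi_0$ is at most $(k+1)(1+\log k)/(a\,\sigma_{k+1}(Z))$. Taking $m>0$ discards the smallest gaps. The noise in (b) is exactly that of least squares with isotropic Gaussian label noise and any full-rank design.

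### 3.3 Convergence Analysis

We now connect $R$ to the iterates. The law of the noise may depend on the weights.

> **Assumption 1 (Smoothness).** The loss $f$ is continuously differentiable.
>
> **Assumption 2 (Symmetric noise).** Given the past, $N_t$ has an even density $\rho_{W_t}$. On $\mathcal C$, the map $W\mapsto\rho_W$ is continuous in $L^1$ and the first moments of $\rho_W$ are bounded.

Write $Z_W,K_W,R_W$ for the objects in (2)–(3) built from $\rho_W$. We use the long-run average at small stepsize,
$$
\operatorname{Avg}[a_t]=\limsup_{\gamma\to0}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,a_t .
$$
The loss enters our bounds through the single number
$$
\Delta=\max_{\lambda W\in\mathcal W}\langle-\nabla f(W),W\rangle .
$$
If $f\ge0$ is convex along rays from the origin, then $\Delta\le f(0)$. For cross-entropy on $v$ classes, with logits positively homogeneous of degree $D$ in $W$, convexity in the logits gives $\Delta\le D\log v$. Neither bound involves the width.

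> **Theorem 4 (Implicit Objective).** Let Assumptions 1 and 2 hold.
>
> (a) Suppose $\rho_W$ does not depend on $W$, and let $\mathcal S$ be the set of equilibria. Then $\operatorname{Avg}[\operatorname{dist}(W_t,\mathcal S)]=0$, and $R(\lambda W)\le\lambda\Delta$ for all $W\in\mathcal S$. If $f$ is convex, then $\mathcal S$ consists of one point, the minimizer of $F$.
>
> (b) In general, let $\psi$ be a finite convex function with $\psi\le R_W$ for all $W\in\mathcal C$. Then $\operatorname{Avg}[\psi(\lambda W_t)]\le\lambda\Delta$.

*Proof sketch.* The momentum forgets its past before the weights move, so (1) tracks a conditional gradient method for $F$. Part (b) combines the balance of the loss with Fenchel's equality. See Appendix A.4. ∎

### 3.4 Practical Considerations

**Rank, Batch Size and Momentum.** In Theorem 1 the update rank sets the shape of the penalty and the noise sets its strength. If the noise variance is inversely proportional to the batch size $b$, then $\theta^2\propto(1-\beta)/((1+\beta)b)$. Larger batches and longer momentum therefore weaken the penalty at a fixed $k$.

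**Finite Stepsizes.** Without momentum, Theorem 4(b) has an explicit form. Suppose $\beta=0$, $\lambda W_0\in\mathcal W$, $\psi\ge0$, and $f\ge0$ is $L$-smooth. Then there are $\bar X_t\in\mathcal W$ with $\mathbb E\|\lambda W_t-\bar X_t\|_F^2\le\gamma\lambda k$ and
$$
\frac1T\sum_{t<T}\mathbb E\,\psi(\bar X_t)\le\lambda\Delta+2Lk\gamma+\frac{\lambda f(W_0)+\psi(\lambda W_0)}{\gamma\lambda T}.\tag{5}
$$

## 4 Related Work

**Implicit Bias of Muon.** Pethick et al. [3] and Chen, Li and Liu [4] interpret Muon with weight decay as constrained optimization, and [1] extends this view to $\mathcal W$. Fan et al. [5] prove a spectral-norm margin bias on separable data. Beneventano et al. [6] study when a projected polar flow flattens the spectrum. Assalouh et al. [7] compute a representation cost for a variant aimed at channel pruning. Xie [8] and Paquette et al. [9] analyze how noise changes Muon's mean update. To our knowledge, no earlier work determines the penalty that a given update rank induces on the weights.

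**Perturbation and Regularization.** A randomly perturbed linear oracle is a regularized oracle [10, 11]. An update $\nabla K$ combined with weight decay induces the penalty $K^*$, as shown in the Lion-$\mathcal K$ framework [12]; see also Bach [13]. Theorem 4(a) combines these ideas with standard stochastic averaging [14]. The closest quantitative result is due to Jiang et al. [15], who bound the smoothness of the Gaussian-smoothed nuclear norm by $(p-q-1)^{-1/2}$. Dually, this gives a ridge lower bound for $k=q$ and $p\ge q+2$. Theorem 1 is two-sided, includes square matrices and covers every $k$.

**Random Matrices and Low-Rank Recovery.** Theorem 2 rests on the outlier transition for perturbations of fixed rank [16, 17]. Theorem 1 needs perturbations of any rank in finite dimension. For this we use Schwinger–Dyson identities, a standard tool for integrals over compact groups [18]. The gap inequality behind Theorem 3(a) is a nuclear-norm relative of the curvature lemma of Vu et al. [19]. Theorem 3(b) uses the Haar–Gaussian comparison of Marcus and Pisier [20]. Implicit nuclear-norm regularization is usually attributed to a factorized parameterization [21]. Here the matrix is not factorized.

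## 5 Consequences

**Compressibility.** For isotropic noise, put $\mathcal E=\lambda\Delta/\theta$.

> **Theorem 5 (Sharp Compression Law).** For isotropic noise of level $\theta$, every equilibrium $W$ of every $C^1$ loss satisfies $\|\lambda W\|_F^2\le C\mathcal E$ and, for all $r\ge1$,
> $$\lambda^2\|W-[W]_r\|_F^2\le C\,\mathcal E\Big(\frac kq+\min\Big\{1,\frac{\mathcal E}r\Big\}\Big).\tag{6}$$
> Conversely, let $0<\mathcal E\le k$ and $1\le r\le q/2$. There is a convex quadratic $f\ge0$ with $\Delta\le f(0)=\theta\mathcal E/\lambda$ whose equilibrium satisfies the reverse of (6), with $c$ in place of $C$.

The proof is in Appendix A.5. The theorem accounts qualitatively for three observations of [1].

1. **Muon has low stable rank.** Every nonzero equilibrium has $\mathrm{sr}(W)\le C\mathcal E/\|\lambda W\|_2^2$, a bound with no explicit dependence on the width.
2. **Muon compresses poorly.** For $k=q$, the worst-case error is of order $\mathcal E$ for every $r\le q/2$. This is the order of the bound on the whole matrix.
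3. **NuMuon compresses well.** Once $r\ge\mathcal E/\kappa$, the worst-case error falls by a factor of order $k/q$.

For anisotropic or weight-dependent noise, we combine Theorems 3 and 4(b) with the inequality $\|X-[X]_r\|_F^2\le\|X\|_*^2/(4r)$. This gives
$$
\operatorname{Avg}\big[\lambda^2\|W_t-[W_t]_r\|_F^2\big]\le\frac{9\chi_m\lambda\Delta+18m^2}{r},
$$
where $\chi_m$ is replaced by its supremum over $\mathcal C$. In the setting of Theorem 3(b) the bound is $Ck\lambda\Delta/(r\sqrt{qb_k})$, where $b_k$ is replaced by its infimum.

**Low-Rank Recovery.** The penalty still selects among solutions when the noise is too small to affect the training loss. Let $p=q$. Let $W^\star$ have $r$ singular values equal to $1$ and the rest equal to $0$. Assume it is feasible, meaning $\lambda\le1$ and $\lambda r\le k$. For independent standard Gaussian matrices $A_1,\dots,A_n$, consider
$$
f(W)=\frac1{2n}\sum_{j\le n}\langle A_j,W-W^\star\rangle^2 .
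$$
By Theorem 4(a), NuMuon with isotropic noise of level $\theta$ concentrates at one equilibrium. Let $\widehat W$ be any limit point of these equilibria as $\theta\to0$.

> **Theorem 6 (Sharp Sample Complexity).** Put $n_*=q\min\{q,k/\lambda\}$.
>
> (a) With probability at least $0.9$, $\ \|\widehat W-W^\star\|_F\le C\sqrt{n_*/n}\,\|W^\star\|_F$.
>
> (b) If $n\le cn_*$, then with probability at least $0.9$, $\ \|\widehat W-W^\star\|_F\ge0.9\,\|W^\star\|_F$.

The proof is in Appendix A.6. For $\lambda\asymp1$, NuMuon with $k\asymp r$ needs a number of samples of order $rq$, which is the number of degrees of freedom of $W^\star$. Muon needs order $q^2$.

The constraint alone does not give this result. Take $r=1$, $\lambda=1/2$ and $k=\lceil\sqrt q\,\rceil$, so that $n_*\asymp q^{3/2}$. For every $n<q^2$, add to $W^\star$ a matrix of unit Frobenius norm orthogonal to all the $A_j$. The result is a feasible interpolant with relative error $1$.

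## 6 Conclusion and Future Work

Under gradient noise and weight decay, the rank of an orthogonalized update determines a convex penalty on the weights. For isotropic Gaussian noise this penalty is a spectral Huber function with knee $k/q$, up to constants. It fixes the order of both the compression error and the sample complexity.

Our analysis assumes symmetric noise with a density and exact singular vectors. With momentum, it concerns the small-stepsize limit. It measures compression error in the weights, and we report no experiments. For anisotropic noise we have only lower bounds on $R$, and a two-sided law for general Kronecker covariance remains open.

## Appendix A: Proofs

We first record some consequences of (3). The function $K$ is convex, even, nonnegative and $\sqrt k$-Lipschitz in Frobenius norm. Since $Z$ has a density, dominated convergence gives $\nabla K(G)=\mathbb EP(G+Z)$. The conjugate $R$ is convex, even and lower semicontinuous, with $R\ge R(0)=0$. Multiplying $Z$ by $a>0$ multiplies $R$ by $a$.

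Any random matrix $Q\in\mathcal W$ satisfies $\|G+Z\|_{(k)}\ge\langle G+Z,Q\rangle$ for all $G$. Hence
$$
R(\mathbb EQ)\le\mathbb E\big[\|Z\|_{(k)}-\langle Z,Q\rangle\big].\tag{7}
$$
Taking $Q$ constant shows that $R$ is bounded on $\mathcal W$. It is infinite outside $\mathcal W$ because $K\le\|\cdot\|_{(k)}$.

We also use the standard bounds $\mu:=\mathbb E\|\Xi\|_2\le2\sqrt p$, $\ \operatorname{Var}\|\Xi\|_2\le1$ and $\Pr(\|\Xi\|_2>2\sqrt p+t)\le e^{-t^2/2}$.

### A.1 The Spectral Huber Law

By scaling, we may take $Z=\Xi$. Theorem 1 then reads
$$
\frac q{68\sqrt p}\,H\le R\le512\sqrt p\,H\quad\text{on }\mathcal W .
$$

> **Lemma 7 (Weak signals barely move the oracle).** If $\|G\|_2\le q/(20\sqrt p)$, then $K(G)\le34\,\kappa\,\dfrac{\sqrt p}q\,\|G\|_F^2$.

*Proof.* Let $Y=G+\Xi$. Fix $i\le q$ and let $(u,v)$ be the $i$-th singular pair of $Y$, which is almost surely unique up to a common sign. Let $\Omega$ be an event determined by the singular values of $Y$, and write $\mathbb E_\Omega[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_\Omega]$.

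**Identities.** For $a\ne b$, put $S=e_ae_b^\top-e_be_a^\top$. The flow $Y\mapsto Ye^{tS}$ preserves Lebesgue measure, the singular values and $u$. It moves $v$ with velocity $\dot v=v_ae_b-v_be_a$.

The density of $Y$ is proportional to $\exp(\langle G,Y\rangle-\|Y\|_F^2/2)$. Its logarithmic derivative along the flow is $\langle G,YS\rangle=-A_{ab}$, where $A=G^\top Y-Y^\top G$. Changing variables along the flow and differentiating at $t=0$ gives
$$
\mathbb E_\Omega[\dot\phi]=\mathbb E_\Omega[\phi A_{ab}]
$$
for every quadratic form $\phi(u,v)$.

For $\phi=v_bu_j$ we have $\sum_{b\ne a}\dot\phi=(q-1)v_au_j$. For $\phi=v_bv_j$ we have $\sum_{b\ne a}\dot\phi=qv_av_j-\delta_{aj}$. Since $A_{aa}=0$, summing over $b\ne a$ yields
$$
(q-1)\,\mathbb E_\Omega[vu^\top]=\mathbb E_\Omega[Avu^\top],\tag{8}
$$
$$
q\,\mathbb E_\Omega[vv^\top]=\Pr(\Omega)I+\mathbb E_\Omega[Avv^\top].\tag{9}
$$
Rotating on the left gives, with $A'=GY^\top-YG^\top$,
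$$
p\,\mathbb E_\Omega[uu^\top]=\Pr(\Omega)I+\mathbb E_\Omega[A'uu^\top].\tag{10}
$$
Put $x=\|Gv\|$ and $y=\|G^\top u\|$. Since $Av=\sigma_i(Y)G^\top u-Y^\top Gv$, we have $\|Av\|\le\|Y\|_2(x+y)$. The same bound holds for $\|A'u\|$.

**The typical event.** Let $\Omega=\{\|Y\|_2\le5\sqrt p\}$, on which $\|Y\|_2\|G\|_2\le q/4$. Take the trace of (9) against $G^\top G$ and the trace of (10) against $GG^\top$. Adding them and using $p\ge q$ gives
$$
q\,\mathbb E_\Omega[x^2+y^2]\le2\|G\|_F^2+\frac q4\,\mathbb E_\Omega[(x+y)^2].
$$
Hence $\mathbb E_\Omega[x^2+y^2]\le4\|G\|_F^2/q$. The trace of (8) against $G$, with $y(x+y)\le\frac32(x^2+y^2)$, now gives
$$
(q-1)\,\mathbb E_\Omega[u^\top Gv]\le5\sqrt p\;\mathbb E_\Omega[y(x+y)]\le30\sqrt p\,\|G\|_F^2/q .
$$

**The complement.** Since $\|G\|_2\le\sqrt p$, we have $\Pr(\Omega^c)\le e^{-2p}$ and $\mathbb E\|Y\|_2^2\le16p$. Applying (8) on $\Omega^c$ and using Cauchy–Schwarz,
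$$
(q-1)\,\mathbb E_{\Omega^c}[u^\top Gv]\le2\|G\|_2^2\,\mathbb E_{\Omega^c}\|Y\|_2\le8\sqrt p\,e^{-p}\|G\|_F^2\le4\sqrt p\,\|G\|_F^2/q .
$$

Add the two bounds, use $q-1\ge q/2$, and sum over $i\le k$. We obtain
$$
\langle G,\nabla K(G)\rangle\le68\,\kappa\,\frac{\sqrt p}q\,\|G\|_F^2 .
$$
Applying this to $tG$ in $K(G)=\int_0^1\langle G,\nabla K(tG)\rangle\,dt$ proves the lemma. ∎

**Proof of the lower bound in Theorem 1.** Let $G$ have the singular vectors of $X$ and singular values $qt_i/(68\sqrt p)$, with $t_i\in[0,1]$. Lemma 7 gives
$$
R(X)\ge\frac q{68\sqrt p}\sum_i\Big(t_i\sigma_i(X)-\frac\kappa2t_i^2\Big).
$$
The bound follows because $\max_{0\le t\le1}(ts-\kappa t^2/2)=h(s)$. ∎

> **Lemma 8 (Large singular values).** Let $S$ be an $r\times r$ matrix with $\|S\|_2\le1$ and $r\le k$. Let $R'$ be the penalty for the parameters $(p-r,q-r,k-r)$, with $R'(0)=0$ if $r=k$. Then $R(S\oplus X')\le2\mu r+R'(X')$. Moreover, $R(X)\le2\mu\|X\|_*$ on $\mathcal W$.

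*Proof.* Let primes denote lower right blocks, and let $K'$ be the function (3) for the smaller problem. Testing the Ky Fan norm against $S\oplus Q'$, where $Q'$ is feasible for the smaller problem, gives
$$
\mathbb E\|G+\Xi\|_{(k)}\ge\langle G,S\oplus0\rangle+K'(G')+\mathbb E\|\Xi'\|_{(k-r)} .
$$
We have $K'(G')\ge\langle G',X'\rangle-R'(X')$. Interlacing gives $\sigma_{i+2r}(\Xi)\le\sigma_i(\Xi')$, so $\|\Xi\|_{(k)}\le2r\|\Xi\|_2+\|\Xi'\|_{(k-r)}$. Thus $\langle G,S\oplus X'\rangle-K(G)\le2\mu r+R'(X')$ for every $G$, which is the first claim.

For the second claim we may take $X$ diagonal and nonnegative, by orthogonal invariance. The polytope $\{s\in[0,1]^q:\sum_is_i\le k\}$ has vertices in $\{0,1\}^q$. The first claim with $X'=0$ gives the bound at the vertices, and convexity extends it. ∎

> **Lemma 9 (Small singular values).** If $\|D\|_2\le\kappa/4$, then $R(D)\le16\mu\|D\|_F^2/\kappa$.

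*Proof.* Let $P=P(\Xi)$ and $t=1/(\kappa(1-1/p))\le2/\kappa$. The matrix $A=t(DP^\top-PD^\top)$ is skew-symmetric with $\|A\|_2\le1$. So $J=(I+A^2)^{1/2}$ is well defined and commutes with $A$, and $J+A$ is orthogonal. Set $Q=(J+A)P\in\mathcal W$.

Replacing $\Xi$ by $-\Xi$ fixes $J$ and negates $P$, so $\mathbb E[JP]=0$. By orthogonal invariance, $P$ is independent of the singular values of $\Xi$, and $\mathbb E[P_{ab}P_{a'b'}]=\delta_{aa'}\delta_{bb'}\,\kappa/p$. Therefore
$$
\mathbb EQ=t\,\mathbb E[DP^\top P-PD^\top P]=t\kappa(1-1/p)D=D .
$$
The matrix $\Xi P^\top$ is symmetric and positive semidefinite, and $0\preceq I-J\preceq-A^2$. Hence
$$
\|\Xi\|_{(k)}-\langle\Xi,Q\rangle=\langle\Xi P^\top,I-J\rangle\le\|\Xi\|_2\|A\|_F^2\le4t^2\|\Xi\|_2\|DP^\top\|_F^2 .
$$
The right side has mean $4t^2\mu\kappa\|D\|_F^2$. Now apply (7). ∎

**Proof of the upper bound in Theorem 1.** Take $X$ diagonal with nonnegative decreasing entries. Write $X=S+D$, where $S$ contains the entries above $\kappa/16$. Since $h(s)/s$ is increasing,
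$$
H(X)\ge\|S\|_*/32+\|D\|_F^2/(2\kappa).
$$
If $\|S\|_*\ge k/4$, Lemma 8 gives $R(X)\le2\mu k\le8\mu\|S\|_*$.

Otherwise, let $S_1$ be the $r\times r$ block of entries above $1/2$, so that $r\le2\|S_1\|_*<k/2$. Write $X=S_1\oplus(S_2+D)$. The smaller problem of Lemma 8 has $k'>k/2$, $q'\ge2$ and $\kappa'\ge\kappa/2$. Thus $2S_2$ is feasible for it, and $\|2D\|_2\le\kappa'/4$. By convexity and Lemmas 8 and 9,
$$
R(X)\le2\mu r+\tfrac12R'(2S_2)+\tfrac12R'(2D)\le4\mu\|S\|_*+64\mu\|D\|_F^2/\kappa .
$$
In both cases $R(X)\le256\mu H(X)\le512\sqrt p\,H(X)$. ∎

### A.2 The Nuclear-Norm Limit

**Proof of Theorem 2.** Take $\theta=1$ and $X=\operatorname{diag}(s)\oplus0$. Averaging $G$ over the row and column sign changes that fix $X$ preserves $\langle G,X\rangle$ and does not increase $K$. So the supremum in (3) may be restricted to $G=\operatorname{diag}(g)\oplus0$ with $g\in\mathbb R^r$.

Fix $g$, ordered by decreasing absolute value. For $i\le r$, the singular value $\sigma_i(G+Z)$ converges in probability to $|g_i|+1/|g_i|$ if $|g_i|>1$, and to $2$ otherwise [17]. For $i>r$, interlacing gives $\sigma_{i+r}(Z)\le\sigma_i(G+Z)\le\sigma_{i-r}(Z)$. Therefore
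$$
r\sigma_{k+r}(Z)-2r\sigma_1(Z)\le\|G+Z\|_{(k)}-\|Z\|_{(k)}-\sum_{i\le r}\sigma_i(G+Z)\le-r\sigma_k(Z).
$$
Both sides tend to $-2r$, by the quarter-circle law, $\sigma_1(Z)\to2$ and $k=o(q)$. The difference of Ky Fan norms is bounded by $\|G\|_*$, so we may take expectations:
$$
K(G)\to\sum_i\big(|g_i|+1/|g_i|-2\big)\mathbf 1\{|g_i|>1\}.
$$

The concave functions $g\mapsto\langle g,s\rangle-K(G)$ thus converge pointwise, and hence locally uniformly. Their limit tends to $-\infty$ at infinity because every $s_i<1$. By concavity, their suprema converge to the supremum of the limit. Finally,
$$
\max_{g\ge1}\,(gs-g-1/g+2)=2-2\sqrt{1-s},
$$
and values $g<1$ give less. ∎

### A.3 General Noise

**Proof of Theorem 3(a).** Fix $Z$ and $Q\in\mathcal W$. Let $\Pi_u$ and $\Pi_v$ project onto the top $k$ left and right singular vectors of $Z$. Put $\varepsilon_i=1-u_i^\top Qv_i\in[0,2]$ for $i\le k$, and $Q_\perp=(I-\Pi_u)Q(I-\Pi_v)$.

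The nuclear norm dominates the sum of the nuclear norms of the diagonal blocks. So $k\ge\sum_i(1-\varepsilon_i)+\|Q_\perp\|_*$, that is, $\|Q_\perp\|_*\le\sum_i\varepsilon_i$. Hence
$$
\delta:=\|Z\|_{(k)}-\langle Z,Q\rangle\ge\sum_{i\le k}\big(\sigma_i(Z)-\sigma_{k+1}(Z)\big)\varepsilon_i .
$$
Let $D=Q-P(Z)$. Since $\|Q\|_2\le1$, both $\|Dv_i\|^2$ and $\|D^\top u_i\|^2$ are at most $2\varepsilon_i$. The decomposition $D=D\Pi_v+\Pi_uD(I-\Pi_v)+Q_\perp$ and Cauchy–Schwarz give
$$
\|D\|_*\le3\sum_{i\le k}\sqrt{2\varepsilon_i}\le6m+\sqrt{18\,\delta\,\hat\chi},
$$
where $\hat\chi$ is the random sum whose mean is $\chi_m$.

Now take $Q=P(G+Z)$ and $t=\|G\|_2$. Symmetry gives $\mathbb EP(Z)=0$, so
$$
K(G)=\mathbb E[\langle G,D\rangle-\delta]\le6mt+\mathbb E\big[t\sqrt{18\delta\hat\chi}-\delta\big]\le6mt+\tfrac92\chi_mt^2 .
$$
Choose $G$ with $\langle G,X\rangle=t\|X\|_*$ and optimize over $t\ge0$ in (3). ∎

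**Proof of Theorem 3(b).** After transposing, $Z=\Xi B^{1/2}$ has $\ell\in\{p,q\}$ rows. Let $\Xi'$ be an independent $\ell\times\ell$ standard Gaussian matrix with polar factor $O$. Then $O$ is Haar distributed and $\mathbb E[\Xi'\mid O]=aO$, where $a$ is the mean singular value of $\Xi'$. A uniformly chosen singular value of $\Xi'$ has second moment $\ell$ and fourth moment $\ell(2\ell+1)$. Hölder's inequality then gives $a^2\ge\ell/3$.

By the left invariance of $Z$ and Jensen's inequality,
$$
\mathbb E\|Z+G\|_{(k)}=\mathbb E\|Z+OG\|_{(k)}\le\mathbb E\|Z+\Xi'G/a\|_{(k)}=\mathbb E\big\|\Xi(B+G^\top G/a^2)^{1/2}\big\|_{(k)} .
$$
By Weyl's inequality, each squared singular value of the last matrix exceeds that of $Z$ by at most $\|G\|_2^2\|\Xi\|_2^2/a^2$. Also $\sigma_k(Z)\ge\sqrt{b_k}\,\sigma_k(\Xi_k)$, where $\Xi_k$ is the $\ell\times k$ restriction of $\Xi$ to the top $k$ eigenvectors of $B$. Thus
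$$
K(G)\le\frac{3k\|G\|_2^2}{2\ell\sqrt{b_k}}\;\mathbb E\,\frac{\|\Xi\|_2^2}{\sigma_k(\Xi_k)} .
$$
For $k\ge2$, Proposition A.3 of [22] gives
$$
\Pr\Big(\sigma_k(\Xi_k)^{-1}\ge\frac{te\sqrt\ell}{\ell-k+1}\Big)\le t^{-(\ell-k+1)} .
$$
Since $k\le\ell/2$, the $L^{3/2}$ norm of $\sigma_k(\Xi_k)^{-1}$ is at most $C/\sqrt\ell$. For $k=1$ the same bound follows from the chi density.

Hölder's inequality now gives $K(G)\le Ck\|G\|_2^2/\sqrt{qb_k}$. Taking conjugates as in (a) completes the proof. ∎

### A.4 Convergence Analysis

Put $\eta=\gamma\lambda$ and $g_t=\nabla f(W_t)$. Define
$$
\bar P(W)=\mathbb EP(\nabla f(W)+Z_W),\qquad \bar P_t=\bar P(W_t),\qquad e_t=P(M_t)-\bar P_t .
$$
Then $\|e_t\|_F\le2\sqrt k$. Fix $\bar X_0\in\mathcal W$ and set $\bar X_{t+1}=(1-\eta)\bar X_t-\eta\bar P_t\in\mathcal W$. Let $\mathcal F_t$ be generated by $N_0,\dots,N_{t-1}$.

> **Lemma 10 (Averaging).** We have $\operatorname{Avg}\big[\|\lambda W_t-\bar X_t\|_F\big]=0$ and $\operatorname{Avg}\big[\,|\mathbb E\langle g_t,e_t\rangle|\,\big]=0$.

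*Proof.* Let $\delta(n,\gamma)=\sup_t\mathbb E\big\|\mathbb E[e_{t+n}\mid\mathcal F_t]\big\|_F$. We first show that
$$
\lim_{n\to\infty}\ \limsup_{\gamma\to0}\ \delta(n,\gamma)=0.\tag{11}
$$
Let $\pi_W$ be the law of the stochastic gradient at $W$. The map $W\mapsto\pi_W$ is uniformly continuous in total variation on $\mathcal C$. Its image is compact in $L^1$, so small translations change every $\pi_W$ uniformly little. We make two comparisons, conditionally on $\mathcal F_t$.

1. The weights move by $O(n\gamma)$ in $n$ steps. So the stochastic gradients at times $t,\dots,t+n$ may be replaced by independent samples from $\pi_{W_t}$. For fixed $n$, the cost in total variation tends to zero with $\gamma$, uniformly in $t$.
2. The buffer $M_{t+n}$ is a weighted sum of these gradients plus $\beta^{n+1}M_{t-1}$. Replace $M_{t-1}$ by an independent copy $M'$ of $g_t+Z_{W_t}$. This amounts to translating the newest gradient by $\beta^{n+1}(M'-M_{t-1})/(1-\beta)$. The first moments of $M'$ and $M_{t-1}$ are uniformly bounded. So the expected cost tends to zero as $n\to\infty$, uniformly in $t$ and $\gamma$.

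After both replacements the buffer has the law of $g_t+Z_{W_t}$, so the mean of $P$ is $\bar P_t$. The same two comparisons, applied to $\nabla f(W)+Z_W$ at nearby points $W$, show that $\bar P$ is uniformly continuous on $\mathcal C$. Hence $\bar P_{t+n}-\bar P_t\to0$ uniformly as $\gamma\to0$. Since $P$ is bounded, (11) follows.

Next,
$$
\lambda W_t-\bar X_t=(1-\eta)^t(\lambda W_0-\bar X_0)-\sum_{s<t}\eta(1-\eta)^{t-1-s}e_s.\tag{12}
$$
The weights in this sum add up to at most $1$, and their squares add up to at most $\eta$. For $s\ge n$, the variables $e_s-\mathbb E[e_s\mid\mathcal F_{s-n}]$ have second moment at most $4k$ and are orthogonal at lags greater than $n$. Therefore
$$
\limsup_{t\to\infty}\mathbb E\|\lambda W_t-\bar X_t\|_F\le\delta(n,\gamma)+2\sqrt{k(2n+1)\eta}.
$$
Also, for $t\ge n$,
$$
|\mathbb E\langle g_t,e_t\rangle|\le\delta(n,\gamma)\max_{\mathcal C}\|\nabla f\|_F+2\sqrt k\;\mathbb E\|g_t-g_{t-n}\|_F .
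$$
Let $\gamma\to0$ and then $n\to\infty$. ∎

**Proof of Theorem 4(a).** For $X\in\mathcal W$, put $\tilde g(X)=\nabla f(X/\lambda)$ and
$$
\Phi(X)=\lambda F(X/\lambda),\qquad \Gamma(X)=K(\tilde g(X))+R(X)+\langle\tilde g(X),X\rangle .
$$
By the Fenchel–Young inequality, $\Gamma\ge0$, with equality exactly on $\lambda\mathcal S$. This set is nonempty because $F$ has a minimizer.

We use the uniform continuity of $\nabla f$, the convexity and evenness of $R$, and the equality $R(\bar P_t)=\langle g_t,\bar P_t\rangle-K(g_t)$. They give
$$
\begin{aligned}
\Phi(\bar X_{t+1})-\Phi(\bar X_t)&\le-\eta\langle\tilde g(\bar X_t),\bar X_t+\bar P_t\rangle+\eta\big(R(\bar P_t)-R(\bar X_t)\big)+o(\eta)\\
&\le-\eta\,\Gamma(\bar X_t)+2\eta\sqrt k\,\|g_t-\tilde g(\bar X_t)\|_F+o(\eta),
\end{aligned}
$$
with a uniform $o(\eta)$. Since $\Phi$ is bounded on $\mathcal W$, telescoping and Lemma 10 give $\operatorname{Avg}[\Gamma(\bar X_t)]=0$.

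The function $\Gamma$ is lower semicontinuous on a compact set. It is therefore bounded away from zero outside any neighborhood of $\lambda\mathcal S$. Together with Lemma 10, this proves $\operatorname{Avg}[\operatorname{dist}(W_t,\mathcal S)]=0$. On $\mathcal S$, the relations $\Gamma=0$ and $K\ge0$ give $R(\lambda W)\le\lambda\Delta$.

If $f$ is convex, then $\mathcal S=\operatorname{argmin}F$. The convex function $f$ is affine on the segment between any two minimizers, so it has the same gradient at both. They coincide because each satisfies $\lambda W=-\nabla K(\nabla f(W))$. ∎

**Proof of Theorem 4(b).** We have
$$
f(W_{t+1})-f(W_t)=-\gamma\langle g_t,\lambda W_t+\bar P_t+e_t\rangle+o(\gamma).\tag{13}
$$
The distance from $\lambda W_t$ to $\mathcal W$ decays geometrically. So telescoping (13) and applying Lemma 10 gives $\operatorname{Avg}[\langle g_t,\bar P_t\rangle]\le\lambda\Delta$. By Fenchel's equality,
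$$
\langle g_t,\bar P_t\rangle=R_{W_t}(-\bar P_t)+K_{W_t}(g_t)\ge\psi(-\bar P_t).
$$
Convexity of $\psi$ then gives
$$
\psi(\bar X_{t+1})\le(1-\eta)\psi(\bar X_t)+\eta\langle g_t,\bar P_t\rangle.\tag{14}
$$
Telescoping (14) shows $\operatorname{Avg}[\psi(\bar X_t)]\le\lambda\Delta$. Since $\psi$ is Lipschitz on $\lambda\mathcal C$, Lemma 10 lets us replace $\bar X_t$ by $\lambda W_t$. ∎

**Proof of (5).** Take $\bar X_0=\lambda W_0$. When $\beta=0$, the $e_t$ are martingale differences with $\mathbb E\|e_t\|_F^2\le k$. So (12) gives $\mathbb E\|\lambda W_t-\bar X_t\|_F^2\le\eta k$. Each step has Frobenius norm at most $2\gamma\sqrt k$, so the remainder in (13) is at most $2Lk\gamma^2$. Summing (13) and (14) over $t<T$ gives (5). ∎

### A.5 The Compression Law

**Proof of Theorem 5.** Let $X=\lambda W$ have singular values $s_i\le1$. Theorems 1 and 4(a) give $H:=H(X)\le C\mathcal E$. Since $h(s)\ge s^2/2$ on $[0,1]$, we have $\|X\|_F^2\le2H$. Moreover,
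$$
\sum_{s_i\le\kappa}s_i^2\le2\kappa H,\qquad\sum_{s_i>\kappa}s_i\le2H.\tag{15}
$$
If $i>r$ and $s_i>\kappa$, then $s_i\le\min\{1,2H/r\}$. Hence
$$
\sum_{i>r}s_i^2\le2\kappa H+2H\min\{1,2H/r\},
$$
which is (6).

For the converse, let $\lambda W^\star=c_1s\,(I_m\oplus0)$, where $c_1\le1$ is a small constant. We use one of two choices:
$$
m=q,\quad s=\sqrt{\kappa\mathcal E/q};\qquad\text{or}\qquad m=\min\{q,\,2\max\{r,\lceil\mathcal E\rceil\}\},\quad s=\mathcal E/m .
$$
In both cases $m\ge2r$, $\ \lambda W^\star\in\mathcal W$ and $H(\lambda W^\star)\le c_1\mathcal E$. Set
$$
f(W)=\frac{\theta\mathcal E}\lambda\Big(1-\frac{\langle W,W^\star\rangle}{\|W^\star\|_F^2}\Big)^2 .
$$
The equilibrium $W$ is the unique minimizer of $F$. It is therefore fixed by every pair of left and right orthogonal maps that fixes $W^\star$. This forces $W=aW^\star$ for a scalar $a$.

By Theorem 1, $f(W)\le F(W^\star)\le Cc_1f(0)\le f(0)/4$ when $c_1$ is small. Hence $a\ge1/2$, and
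$$
\lambda^2\|W-[W]_r\|_F^2\ge c_1^2ms^2/8 .
$$
The first choice has $ms^2=\kappa\mathcal E$. The second has $m\le4\max\{r,\mathcal E\}$, so $ms^2\ge\frac14\mathcal E\min\{1,\mathcal E/r\}$. Take the better of the two. ∎

### A.6 Sample Complexity

**Proof of Theorem 6.** Let $W'$ be a feasible interpolant, meaning $f(W')=0$ and $\lambda W'\in\mathcal W$. The matrix $W^\star$ is one. The equilibrium $W_\theta$ minimizes $F$, so Theorem 1 gives
$$
\lambda f(W_\theta)+c\,\theta H(\lambda W_\theta)\le C\theta H(\lambda W').
$$
Letting $\theta\to0$, we obtain, for an absolute constant $C_0\ge1$,
$$
f(\widehat W)=0,\qquad H(\lambda\widehat W)\le C_0H(\lambda W').\tag{16}
$$

**Upper bound.** The set $\mathcal T=\{W:H(\lambda W)\le C_0H(\lambda W^\star)\}$ is convex and symmetric, and it contains $W^\star$ and $\widehat W$. We have $H(\lambda W^\star)\le r\min\{\lambda,\lambda^2/\kappa\}$. By (15), each $W\in\mathcal T$ can be written as $S+D$ with
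$$
\|S\|_*\le2C_0r,\qquad\|D\|_F^2\le2C_0r\min\{\kappa/\lambda,1\}=2C_0rn_*/q^2 .
$$
Since $rq\le n_*$, the Gaussian width of $\mathcal T$ satisfies
$$
w(\mathcal T):=\mathbb E\sup_{W\in\mathcal T}\langle\Xi,W\rangle\le C\big(r\sqrt q+\sqrt{rn_*}\big)\le C\sqrt{rn_*}.
$$
Let $\mathcal N$ be the common kernel of the $n$ Gaussian measurements. The $M^*$ bound [23, Theorem 9.4.2] states that $\mathbb E\operatorname{diam}(\mathcal T\cap\mathcal N)\le Cw(\mathcal T)/\sqrt n$. Since $(\widehat W-W^\star)/2\in\mathcal T\cap\mathcal N$ and $\|W^\star\|_F=\sqrt r$, Markov's inequality proves (a).

**Lower bound.** Put $\epsilon=n/n_*\ge n/q^2$. Let $W'$ be the orthogonal projection of $W^\star$ onto the span of the $A_j$, so that $f(W')=0$. We first check that $W'$ is feasible.

The ratio $a=\|W'\|_F^2/r$ has mean $n/q^2$. We have $W'=aW^\star+\Theta$ with $\|\Theta\|_F^2\le ar$. Given $a$, the direction of $\Theta$ is uniform in the orthogonal complement of $W^\star$. Such a direction is a normalized projected Gaussian matrix, so its expected spectral norm is at most $C/\sqrt q$. Hence $\mathbb E\|W'\|_2\le C\sqrt\epsilon$.

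By Markov's inequality, with probability at least $0.9$ we have both $a\le20n/q^2$ and $\|W'\|_2\le C\sqrt\epsilon$. On this event,
$$
\lambda\|W'\|_*\le\lambda\sqrt{qar}\le\sqrt{20\,\epsilon\,\lambda rk}\le k\sqrt{20\epsilon}.
$$
So $W'$ is feasible when $\epsilon$ is small.

Let $\bar s$ be the mean of the top $r$ singular values of $\widehat W$. Jensen's inequality and (16) give $r\,h(\lambda\bar s)\le C_0\lambda^2ar/(2\kappa)$. Therefore
$$
\bar s\le\max\big\{C_0\lambda a/\kappa,\ \sqrt{C_0a}\big\}\le\max\big\{20C_0\epsilon,\ \sqrt{20C_0\epsilon}\big\}\le0.1
$$
when $\epsilon\le c$. Finally, $\langle\widehat W,W^\star\rangle\le r\bar s$, so
$$
\|\widehat W-W^\star\|_F\ge\langle W^\star-\widehat W,W^\star\rangle/\sqrt r\ge0.9\sqrt r .
$$
This proves (b). ∎
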